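# Adaptive Incentive Design with a Single Price and a Single Meter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive incentive design learns private costs by issuing each agent its own incentive and recording each response. This paper asks what can be learned when all agents face one incentive and only the sum of their responses is measured. In the polynomial cost model of Vasileiou, Zhang and Zhang, we prove that this sum, on an arbitrarily short interval of incentives, determines all individual costs, up to baseline shifts and the merging of rescaled copies. The number of agents and the degrees may be unknown. It suffices that each cost is at most cubic, is convex on the real line, or keeps positive curvature to the right of its strategy set. The proof rests on a linear independence theorem for inverses of real polynomials. Without such a condition, identification can fail in every degree above three, yet it holds for almost every population in every degree except four. We also give a switching policy with strongly consistent type estimates and almost surely logarithmic regret.

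## I. Introduction

A planner who steers self-interested agents through payments must usually learn their preferences along the way. Adaptive incentive design treats this as a joint estimation and control task [1]. Vasileiou, Zhang and Zhang [2] formulate it as the RAID problem, in which agents with polynomial costs best-respond to linear incentives. Their policy attains squared type error $O(t^{-\gamma})$ and regret $O(t^\gamma\log t)$ for $\gamma\in[2/3,1)$. The sequel [3] treats coupled games and reaches $\gamma=1/2$. Both works use a personal incentive and an individual measurement for every agent.

In an application such as demand response, the planner may have only one tariff and one meter. Whether types can then be learned is a question about aggregation. Classical results show that aggregation can conceal individuals, either behind a representative agent [4] or by imposing almost no structure on excess demand [5]. Bei et al. [6] learn parametric utilities from aggregate demand queries, and Sandomirskiy and Ushchev [7] study which preference distributions market demand reveals. These works vary the prices of several goods. Here there is one scalar price, confined to a narrow band, and the planner observes a sum of inverse functions of unknown polynomials.

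The closest mathematical work concerns linear relations among such functions. In solving Davenport's problem for indecomposable polynomials, Fried [8], [9] found that a root of $g(y)=z$ can be a linear combination of the roots of $f(x)=z$ for an inequivalent complex polynomial $f$. He used complex conjugation to exclude such pairs over the rationals. Pakovich and Muzychuk [10] analyze relations among the branches of a single polynomial using Schur rings. We borrow Fried's arguments on growth and conjugation, and Schur's device of reducing convolution powers modulo a prime [11]. Our problem involves any number of real polynomials, decomposable or not.

This paper makes three contributions. First, we prove that inverses of distinct normalized real polynomials are linearly independent (Theorem 1), and deduce that the aggregate response identifies the population (Theorem 2). Neither statement requires genericity, and to our knowledge both are new. Second, we determine the degrees for which identification holds always, or almost always, in the full type class of [2] (Theorem 3). Third, we combine identification with standard estimation tools to meet both objectives of RAID from one price and one meter (Theorem 4).

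**Notations.** We write $[n]=\{1,\dots,n\}$ and $\mathbb Z_N=\mathbb Z/N\mathbb Z$, and $1_D$ is the indicator of $D$. The critical values of a polynomial $g$ are its values at the complex zeros of $g'$. A polynomial of degree $N\ge2$ is *depressed* if it has no term of degree $N-1$. The norm of a polynomial is the Euclidean norm of its coefficients.

## II. Problem Formulation

As in [2], agent $i\in[n]$ has a compact strategy interval $\mathcal X_i$ and a real polynomial cost $\ell_i$, whose coefficients form its type. All agents now face the same incentive $p$ from a band $I=[p_0-\rho,p_0+\rho]$, where $\rho>0$ may be arbitrarily small. The individual and aggregate responses are

$$x_i^*(p)=\arg\min_{x\in\mathcal X_i}\{\ell_i(x)+px\},\qquad S(p)=\sum_{i=1}^n x_i^*(p).$$

**Assumption 1.** For each $i$, $\ell_i''>0$ on $\mathcal X_i$, and $x_i^*(p)\in\operatorname{int}\mathcal X_i$ for all $p\in I$.

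We call such a population *admissible*. The first condition is the type restriction of [2]. The second places $I$ in every agent's informative region, so no agent reveals itself through a kink in $S$.

Define the *centered type* and *centered response* of agent $i$ by

$$g_i(u)=\ell_i'(x_i^*(p_0)+u)+p_0,\qquad h_i(z)=x_i^*(p_0-z)-x_i^*(p_0).$$

Both vanish at zero. For $|z|\le\rho$, the first-order condition gives $h_i'>0$ and

$$g_i(h_i(z))=z,\qquad S(p_0-z)=S(p_0)+\sum_{i=1}^n h_i(z).\tag{1}$$

Besides the agents' labels, aggregation necessarily hides two things. The baselines $x_i^*(p_0)$ enter (1) only through their sum. Also, if two agents are *proportional*, meaning $h_j=ah_i$ for some $a>0$, they can be merged into one agent of centered type $g_i(u/(1+a))$.

A population is *reduced* if no two of its agents are proportional. Two populations are *equivalent* if merging their proportional agents yields the same set of centered types.

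**Problem (Identification from the aggregate response).** Call a population *identifiable* if every admissible population with the same $S$ on $I$ is equivalent to it. The competing population may have any finite size, any degrees and any strategy intervals. Which populations are identifiable?

**Remark 1.** A centered type and its baseline give the full type, since $\ell_i'(x)=g_i(x-x_i^*(p_0))-p_0$.

## III. Type Identification from the Aggregate Response

### A. Identification under convexity

The following algebraic result is our main tool.

**Theorem 1.** Let $g_1,\dots,g_n$ be distinct monic, depressed real polynomials of arbitrary degrees at least two. For large $z$, let $r_i(z)$ be the largest real solution of $g_i(r)=z$. Then $1,z,r_1,\dots,r_n$ are linearly independent.

*Proof.* See Section VI-A.

A best response need not be the largest root, and other roots do satisfy linear relations. The next condition prevents those relations from hiding an agent.

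**Assumption 2.** Each agent satisfies at least one of the following:

- (a) $\deg\ell_i\le3$;
- (b) $\ell_i$ is convex on $\mathbb R$;
- (c) $\ell_i''>0$ on $[\min\mathcal X_i,\infty)$.

For instance, (c) holds for every admissible agent with nonnegative strategies and nonnegative cost coefficients.

**Theorem 2.** Every population satisfying Assumptions 1 and 2 is identifiable.

*Proof.* See Section VI-B.

**Remark 2.** The competing population need not satisfy Assumption 2. Taking it to be a single agent shows that a population as in Theorem 2 has a polynomial representative agent only if all its members are proportional.

### B. Identification in the full type class

For $d\ge3$, call a population *generic of degree $d$* if all costs have degree $d$ and the $n(d-2)$ critical values of $g_1,\dots,g_n$, listed with multiplicity, are distinct. This excludes only a proper algebraic subset of the centered types.

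**Theorem 3.** Among admissible populations, the following hold.

1. For every $d\ge4$, some population with all costs of degree $d$ is not identifiable.
2. No population containing a quartic cost with negative leading coefficient is identifiable.
3. For $d\ge5$, every generic population of degree $d$ is identifiable.

*Proof.* See Section VI-C.

Together with Theorem 2, this shows that all populations of degree $d$ are identifiable exactly when $d\le3$, and almost all are identifiable exactly when $d\ne4$.

## IV. An Algorithm for Incentive Design with a Single Meter

The planner now seeks a total $s_{\rm des}=S(p_{\rm des})$, where $p_{\rm des}\in I$ is unknown. The profile $x_{\rm des}=x^*(p_{\rm des})$ delivers this total at the least total nominal cost. We use the regret of [2],

$$R_t=\sum_{\tau\le t}\|x^*(p(\tau))-x_{\rm des}\|_2^2 .$$

**Assumption 3.** The planner observes only $s(t)=S(p(t))+e(t)$. The noise is i.i.d. with mean zero and finite variance, and is independent of the planner's randomization. The planner knows $n$, a bound $d$ on the degrees, and constants with $0<m\le\ell_i''\le M$ on $\mathcal X_i$.

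Let $\mathcal B$ be the set of real polynomials $g$ of degree at most $d-1$ such that $g(0)=0$ and $m\le g'\le M$ on an interval $J\ni0$ with $g(J)=[-\rho,\rho]$. Write $g^{-1}$ for the inverse on $J$. Define

$$\mathcal E=\{b:|b-s_{\rm des}|\le n\rho/m\}\times\mathcal B^n,\qquad F_\eta(z)=b+\sum_i g_i^{-1}(z)$$

for $\eta=(b,g_1,\dots,g_n)\in\mathcal E$. The estimate $\hat\eta(t)=(\hat b,\hat g_1,\dots,\hat g_n)$ is any solution of

$$\min_{\eta\in\mathcal E}\ \sum_{\text{exploration times }\tau\le t}\big(s(\tau)-F_\eta(p_0-p(\tau))\big)^2.\tag{2}$$

**Algorithm 1.** Choose $A(t)\to\infty$ with $A(0)=0$ and increments in $[0,1]$. Set $\bar p=p_0$ and $l=1$. At each time $t\ge1$:

- *Exploration.* If $\lfloor A(t)\rfloor>\lfloor A(t-1)\rfloor$, draw $p(t)$ uniformly from $I$, observe $s(t)$, and update (2).
- *Exploitation.* Otherwise issue $p(t)=\bar p$. Replace $\bar p$ by the projection of $\bar p+\frac Ml(s(t)-s_{\rm des})$ onto $I$, and increase $l$ by one.

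Let $\varepsilon_t=\min_\pi\max_i\|\hat g_{\pi(i)}(t)-g_i\|$, where $\pi$ ranges over permutations of $[n]$.

**Theorem 4.** Let Assumptions 1 and 3 hold. Suppose the population is reduced, and either satisfies Assumption 2 or is generic of degree $d$. Then, almost surely,

$$\varepsilon_t\to0,\qquad R_t=O(A(t)+\log t).$$

In the generic case, also $\varepsilon_t^2=O(\log\log A(t)/A(t))$ almost surely.

*Proof.* See Section VI-D.

Taking $A(t)\sim\log t$ gives consistency with logarithmic regret. For generic populations, $A(t)\sim t^\gamma\log t$ gives the orders obtained in [2], [3], for any $\gamma\in(0,1)$. The noise models differ, since those works perturb the incentive. The exploitation step is the Robbins–Monro rule, whose logarithmic cost is classical [12], and the analysis of (2) follows Jennrich [13]. What is new is that the limiting least-squares problem has a unique solution up to order.

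## V. Examples

The following examples are exact computations.

**The population of [2].** Its costs on $[-1,1]$ are $x+0.5x^2$, $3.5x^2+x^3$ and $-x+3.5x^2-x^3$. For $-2<p<0$,

$$S(p)=-1-p+\tfrac16\sqrt{49-12p}-\tfrac16\sqrt{37+12p}.$$

By Theorem 2, any short arc of this curve determines the three centered types.

**Agents with common singularities.** Take four agents on $[1,2]$ with marginal costs $Q^2\pm Q$, where $Q=8x^4\pm8x^2+1$, and let $400\le -p\le9000$. For each of the four polynomials, the inverse branches span the same space of functions, namely the span of the solutions $w$ of $y^2+y=-p$, $w^4+w^{-4}=2y$. The locations of branch points therefore cannot separate these agents. Theorem 2 still identifies them.

**One agent that looks like two.** Let $-p=\sin3\varphi$ with $|\varphi|\le\pi/18$. An agent with cost $\frac32x^2-x^4$ on $[-\frac14,\frac14]$ responds with $\sin\varphi$. Two agents with cost $x^4-\frac32x^2$, on $[0.6,1]$ and $[-1,-0.6]$, respond with $\sin(\varphi\pm\pi/3)$. These also sum to $\sin\varphi$. One member of the pair satisfies Assumption 2(c) and the other satisfies its mirror image, so the two directions cannot be mixed.

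## VI. Proofs

### A. Proof of Theorem 1

Fix finitely many real polynomials $g$. The roots of the equations $g(X)=z$ are convergent Puiseux series at $z=+\infty$. They generate a finite Galois extension $L$ of $\mathbb C(z)$, with group $G$. The substitution $\sigma:z^r\mapsto e^{2\pi\mathrm ir}z^r$ belongs to $G$. Conjugation of coefficients, denoted $\kappa$, preserves $L$, normalizes $G$, and satisfies $\kappa\sigma\kappa=\sigma^{-1}$.

A *branch of degree $N\ge2$* is an element $x\in L$ with $g(x)=z$ for some depressed $g\in\mathbb C[X]$ of degree $N$. It has the form

$$x=\sum_{s\le1}a_sz^{s/N},\qquad a_1\ne0.$$

The elements $x_j=\sigma^jx$, $j\in\mathbb Z_N$, have distinct leading coefficients. They are therefore all the roots of $g(X)=z$, and they sum to zero. Their complex span $V(x)$ is the *class* of $x$. Let $H_x$ be the stabilizer of $x$ in $G$.

A branch is *real* if $\kappa x=x$, and *principal* if it is real with $a_1=1$. If $g$ and $a_1$ are real, then $x$ is real, because $\kappa x$ is a root with the same leading coefficient. The functions $r_i$ of Theorem 1 are distinct principal branches.

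**Lemma 1.** Let $x,y$ be branches of degrees $N\ge N'$.

1. Every $H_y$-fixed vector of $V(x)$ is a multiple of $y$, and is zero if $N>N'$.
2. Each class is an irreducible $G$-module, and the sum of $\mathbb C[z]$ and the distinct classes is direct.
3. The polynomials of branches in one class have the same degree and the same set of critical values.

*Proof.* A fixed vector $v$ lies in $\mathbb C(z,y)=\mathbb C(y)$. It is integral over $\mathbb C[z]\subset\mathbb C[y]$, so it is a polynomial in $y$. Since $v=O(z^{1/N})$, that polynomial has degree at most $N'/N$. Thus $v=ay+b$, with $a=0$ if $N>N'$. Averaging over $G$ annihilates $v$ and $y$, so $b=0$. This proves part 1.

Suppose $V(x)$ is a direct sum of two submodules. Both components of $x$ are $H_x$-fixed, hence multiples of $x$, so one is zero. As $x$ generates $V(x)$, the module is irreducible. It is nontrivial because $x$ averages to zero.

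If $V(y)\cong V(x)$, the image of $y$ is a nonzero $H_y$-fixed vector. Part 1 then gives $N=N'$ and $y\in V(x)$, so $V(y)=V(x)$. Distinct classes are thus nonisomorphic, which proves part 2.

Finally, $V(x)$ generates the splitting field of $g(X)-z$. The finite branch points of this field are the critical values of $g$, which completes part 3. ∎

Now let $x,y$ be real branches of degree $N$ in one class $V$. Let $P_x$ be the permutation representation of $G$ on functions $f:\mathbb Z_N\to\mathbb C$ induced by its action on the $x_j$. The map

$$Tf=\sum_jf(j)x_j$$

is equivariant and onto $V$. Let $\mathcal M_{xy}$ be the space of functions fixed by $P_x(H_y)$.

**Lemma 2.** Let $f\in\mathcal M_{xy}$.

1. For every map $\Lambda:\mathbb C\to\mathbb C$, we have $\Lambda\circ f\in\mathcal M_{xy}$.
2. Odd convolution powers of $f$ lie in $\mathcal M_{xy}$, and even ones lie in $\mathcal M_{xx}$.
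3. $Tf\in\mathbb Cy$. Moreover, $T1_D\ne0$ for some indicator $1_D\in\mathcal M_{xy}$.

*Proof.* Membership in $\mathcal M_{xy}$ means being constant on the orbits of $H_y$, which gives part 1.

The circulant matrix $C_f=(f(i-j))_{i,j}$ sends the $j$th basis vector to $P_x(\sigma^j)f$. If $\omega\in G$ and $\omega y_j=y_l$, then $\sigma^{-l}\omega\sigma^j\in H_y$. Hence

$$f\in\mathcal M_{xy}\iff P_x(\omega)C_f=C_fP_y(\omega)\quad\text{for all }\omega\in G.$$

Transposing shows that the reflection $f\mapsto f(-\,\cdot)$ maps $\mathcal M_{xy}$ onto $\mathcal M_{yx}$. The same reflection preserves $\mathcal M_{xy}$, because $\kappa x_j=x_{-j}$ and $\kappa$ normalizes $H_y$. Thus $C_f$ intertwines $P_x$ and $P_y$ in both directions. Taking powers gives part 2.

The first claim in part 3 follows from Lemma 1. For the second, average a preimage of $y$ over $H_y$ and expand the result in orbit indicators. ∎

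**Lemma 3.** If $N$ is odd, then $y\in\mathbb Rx$.

*Proof.* Take $D$ from Lemma 2. Pairing $(j,l)$ with $(l,j)$ shows that $1_D*1_D$ is odd exactly on $2D$. Hence $1_{2D}\in\mathcal M_{xx}$. Repeating the argument with $y=x$ gives $1_{2^sD}\in\mathcal M_{xx}$ for every $s\ge1$. Choose $s$ with $2^s\equiv1\pmod N$. Then the nonzero vector $T1_D$ is a multiple of both $x$ and $y$. Their ratio is real because both branches are real. ∎

In even degree a class can contain several principal branches, as in the second example. To compare them, set

$$\zeta=e^{2\pi\mathrm i/N},\qquad \hat f(k)=\sum_jf(j)\zeta^{jk},\qquad w_k(j)=N^{-1}\zeta^{-jk}.$$

Then $u_k=Tw_k$ collects the terms $a_sz^{s/N}$ of $x$ with $s\equiv k\pmod N$. Let $K=\{k:u_k\ne0\}$, so that $1\in K$. The $u_k$, $k\in K$, form a basis of $V$, and

$$\sigma u_k=\zeta^ku_k,\qquad x=\sum_{k\in K}u_k,\qquad Tf=\sum_{k\in K}\hat f(k)u_k .$$

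Let $\Gamma$ be the set of units of $\mathbb Z_N$ that lie in $K$. Both $K$ and $\Gamma$ depend only on $V$.

Suppose now that $x,y$ are principal, and write $y=\sum_{k\in K}\lambda_ku_k$. The $\lambda_k$ are real and nonzero, and $\lambda_1=1$. Lemma 2 gives

$$\hat f(k)=\lambda_k\hat f(1)\qquad(f\in\mathcal M_{xy},\ k\in K).\tag{3}$$

**Lemma 4.** Every $\lambda_k$ equals $\pm1$. The set $\Gamma$ is a group with $\Gamma K=K$, and $\lambda_{ak}=\lambda_a\lambda_k$ for $a\in\Gamma$, $k\in K$.

*Proof.* The space $W_K=\operatorname{span}\{w_k:k\in K\}=(\ker T)^\perp$ is invariant, and $T$ maps it isomorphically onto $V$. The $w_k$ are orthogonal with equal norms. So the $u_k$ are orthonormal for some invariant Hermitian product on $V$.

Applying this to $y$ shows that the $\lambda_ku_k$ are orthonormal for another invariant product. The two products are proportional by Schur's lemma. Hence $|\lambda_k|$ is constant, and $\lambda_k=\pm1$.

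For a unit $a$, let $\alpha_a$ be a field automorphism of $\mathbb C$ with $\alpha_a(\zeta)=\zeta^a$. Applied entrywise, it commutes with permutation matrices, so $W_{aK}$ is invariant. If $a\in\Gamma$, then $a\in K\cap aK$, and irreducibility of $W_K$ forces $aK=K$. Thus $\Gamma$ is a group preserving $K$.

Finally, apply $\alpha_a$ to (3) with $f=1_D$ from Lemma 2. This gives $\hat f(ak)=\lambda_k\hat f(a)=\lambda_k\lambda_a\hat f(1)$, where $\hat f(1)\ne0$. ∎

**Lemma 5.** If $N$ is even and $\lambda_a=1$ for all $a\in\Gamma$, then $y=x$ or $y=-x_{N/2}$.

*Proof.* Call $f$ *radial* if $f(j)$ depends only on the additive order of $j$.

*Step 1: a radial element.* The function $\phi=\sum_{k\in K}\lambda_kw_k$ is the unique preimage of $y$ in $W_K$, so it lies in $\mathcal M_{xy}$. By Lemma 2, so does $\alpha_a\circ\phi=\sum_k\lambda_kw_{ak}=\phi(a\,\cdot)$. Summing over all units $a$ gives a radial $f\in\mathcal M_{xy}$ with

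$$\hat f(1)=\sum_{k\in\Gamma}\lambda_k=|\Gamma|\ne0.$$

*Step 2: removing odd primes.* Let $Z_r\subset\mathbb Z_N$ be the subgroup of order $r$. Every radial function has a unique expansion $f=\sum_{r\mid N}\beta_r1_{Z_r}$, and $\hat f(1)=\beta_1$. For an odd prime $q\mid N$, put

$$E_qf=\sum_{q\nmid r}\beta_r1_{Z_r}.$$

We claim that $E_q$ maps radial elements of $\mathcal M_{xy}$ into $\mathcal M_{xy}$. Splitting into level sets, we may assume that $f$ is an indicator. The $\beta_r$ are then integers, by Möbius inversion.

Modulo $q$, the power $f^{*q}$ equals the pushforward of $f$ under $j\mapsto qj$. This pushforward fixes $1_{Z_r}$ if $q\nmid r$, and sends it to $q1_{Z_{r/q}}$ otherwise. Therefore $f^{*q}\equiv E_qf\pmod q$.

Moreover, $E_qf(j)$ is zero if $q$ divides the order of $j$, and equals $f(j)-f(j+N/q)$ otherwise. Its values lie in $\{-1,0,1\}$, and these are distinct modulo $q$. So $E_qf$ is a pointwise function of $f^{*q}$, and Lemma 2 proves the claim.

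Apply all the $E_q$ to the function from Step 1. The result is supported on elements whose order is a power of two, and $\beta_1$ is unchanged. One of its level sets $D$, at a nonzero level, has $\hat1_D(1)\ne0$. Its indicator is radial and lies in $\mathcal M_{xy}$.

*Step 3: the prime two.* Let $\delta_s=1$ if $D$ contains an element of order $2^s$, and $\delta_s=0$ otherwise. Consider the sum of $\zeta^{jk}$ over the elements $j$ of order $2^s$.

- For odd $k$, it equals $1$ when $s=0$, $-1$ when $s=1$, and $0$ when $s\ge2$.
- For even $k$, it equals $1$ when $s\le1$, $\pm2$ when $s=2$, and a multiple of $4$ when $s\ge3$.

Hence $\hat1_D(k)=\delta_0-\delta_1$ for odd $k$, and $\hat1_D(k)\equiv\delta_0+\delta_1+2\delta_2\pmod4$ for even $k$. In particular $\hat1_D(1)=\pm1$.

By (3), $\lambda_k=1$ for odd $k\in K$. The signs $\lambda_k$ for even $k\in K$ are congruent modulo $4$, so they are equal. The two possible values give $x$ and $-x_{N/2}$. ∎

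***Proof of Theorem 1.*** By Lemma 1, it suffices to prove independence of the principal branches in one class. If $N$ is odd, there is only one, by Lemma 3.

Let $N$ be even, and fix a principal branch $x$. By Lemma 4, the coordinate vector $\lambda$ of any principal branch is a joint eigenvector for the action of $\Gamma$ on $\mathbb C^K$, with character $\lambda|_\Gamma$. Eigenspaces of distinct characters are independent.

If $y,y'$ have the same character, the signs of $y'$ relative to $y$ equal one on $\Gamma$. Lemma 5, with $y$ as the base branch, gives $y'\in\{y,-y_{N/2}\}$. Each eigenspace therefore contains at most two principal branches. Two distinct ones are independent, since both have leading coefficient one. ∎

### B. Proof of Theorem 2

Consider two admissible populations with the same $S$, and form $L$ from all their centered types. Continue every $h_i$ analytically along one common path. The path rises vertically from $0$, runs just above the positive real axis while avoiding all critical values, and returns to the axis far to the right.

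If $\deg g_i\ge2$, a real translation $\bar h_i=h_i+\text{const}$ solves a depressed equation $\bar g_i(\bar h_i)=z$ and continues to a branch. Assign the agent to the class of that branch. Agents with linear $g_i$ form one further class.

**Lemma 6.** In each class, the sum of the $h_i$ is the same for both populations. In particular, they occupy the same classes.

*Proof.* Continuation preserves the equality of the aggregates. By Lemma 1, the sums of branches agree in each class, and so do the linear terms. The corresponding sums of the $h_i$ thus differ by a constant, which is zero at $z=0$. A nonempty sum has positive derivative, so it cannot equal an empty one. ∎

We now show, class by class, that merging gives the same agents. By Lemma 6, this holds whenever all agents of both populations in the class are proportional.

*Case 1: the class contains a true agent satisfying (a).* It is then the linear class, or it has degree two and dimension one. All its agents are proportional.

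*Case 2: the class contains a true agent $i$ satisfying (b) but not (a).* Then $N$ is odd and $\bar g_i$ is strictly increasing on $\mathbb R$. Let $j$ be any agent in the class. Both $\bar g_i$ and $\bar g_j$ have a real branch, because their degree is odd. Lemma 3 gives $\bar g_j(aX)=\bar g_i(X)$ for some real $a\ne0$.

For $|z|\le\rho$, both $\bar h_j(z)/a$ and $\bar h_i(z)$ are real solutions of $\bar g_i(X)=z$, so they coincide. Thus $h_j=ah_i$, and $a>0$ since both functions increase.

*Case 3: all true agents in the class satisfy (c).* Their responses extend real-analytically along $[0,\infty)$ and tend to $+\infty$. With the path close enough to the axis, their branches are positive multiples of principal branches.

Let $j$ be a competing agent in the class, whose branch has leading coefficient $b_j$. Since $h_j'(0)>0$, we have $\operatorname{Im}h_j>0$ just after the start of the path. This persists under continuation within the upper half-plane, because a real value of $h_j$ would make $z=g_j(h_j)$ real. Letting $z\to\infty$ along rays gives

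$$\operatorname{Im}\big(b_je^{\mathrm i\vartheta/N}\big)\ge0\qquad(0\le\vartheta\le\pi).$$

Thus $\operatorname{Im}b_j\ge0$, and $b_j$ is not a negative real number.

The sum of the $b_j$ equals the corresponding sum for the true agents, which is real. Consequently every $b_j$ is positive, and the competing branches are also positive multiples of principal branches. By Theorem 1, each principal branch has the same total coefficient in both populations. The merged agents therefore agree. ∎

### C. Proof of Theorem 3

Suppose a depressed polynomial of degree $N$ has $N-1$ distinct critical values. Its monodromy group is transitive and generated by transpositions, so it is the full symmetric group. The permutation module modulo constants is then irreducible. Hence, up to a scalar,

$$\textstyle\sum_jx_j=0\ \text{ is the only linear relation among the roots.}\tag{4}$$

*Part 1.* Choose such a real polynomial $g$ with $N=d-1\ge3$ simple real zeros. Multiply it by a large constant, so that the roots of $g(X)=z$ stay real and simple on a neighborhood of $[-\rho,\rho]$.

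The increasing roots are the responses of one admissible population, and the negatives of the decreasing roots are those of another. The aggregates agree because the roots sum to zero. By (4) and Lemma 1, no two roots are proportional modulo constants, so the populations are inequivalent.

*Part 2.* Here $\bar g_i$ is a cubic with negative leading coefficient, and it is increasing at $\bar h_i(z)$. Thus $\bar h_i(z)$ is the middle one of three simple real roots throughout the band. The outer roots $r_-$ and $r_+$ are decreasing, and

$$\bar h_i=(-r_-)+(-r_+).$$

Agent $i$ can therefore be replaced by two admissible agents whose costs have positive leading coefficients. Neither is proportional to $i$, so the new population is inequivalent to the old one.

*Part 3.* By Lemma 1, the true agents lie in distinct classes. Fix one, with branch $x$ of degree $N\ge4$ and polynomial $\bar g$.

A competing branch in this class has a unique expression $\sum_j\nu_jx_j$ with $\sum_j\nu_j=0$. It has exactly $N$ conjugates, so the nonconstant vector $\nu$ has exactly $N$ rearrangements. Unless all but one of its entries coincide, it would have at least $\binom N2>N$. Every competing branch is therefore of the form $ax_j$.

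Continue the roots back to a short real interval near $0$ that contains no critical value. Call them $r_j$, with $r_0$ the true translated response. A competing response $ar_j$ is real there. If $r_j$ were not real, its complex conjugate would be a different root proportional to it, contrary to (4). So $r_j$ and $a$ are real, and $a\bar g'(r_j)>0$ because the response increases.

Collecting the competing agents by root gives $\sum_jc_jr_j=r_0$. By (4), all $c_j$ with $j\ne0$ equal one number $c$. If $c\ne0$, all roots are real and $\bar g'$ has the same sign at $N-1$ of them. This is impossible for $N\ge4$, because the signs alternate.

Hence $c=0$. The contributions to each $c_j$ share a sign, so every competing agent in the class uses $r_0$ and is proportional to the true agent. Lemma 6 completes the proof. ∎

### D. Proof of Theorem 4

*Uniqueness.* Let $\eta^*\in\mathcal E$ be the true parameter. Any $\eta\in\mathcal E$ describes an admissible population of $n$ agents. Suppose $F_\eta=F_{\eta^*}$.

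Under Assumption 2, Theorem 2 says that merging this population yields the $n$ true centered types, so no merging occurs. In the generic case, Lemma 6 forces it to occupy $n$ distinct classes, with one agent in each that matches the true one. In both cases $\eta=\eta^*$ up to order.

*Consistency.* The interval $J$ in the definition of $\mathcal B$ contains $[-\rho/M,\rho/M]$ and lies in $[-\rho/m,\rho/m]$. The first inclusion bounds the coefficients, and the second shows that $\mathcal B$ is closed, by passing to a limit of the intervals. So $\mathcal E$ is compact. By the implicit function theorem, $F_\eta(z)$ is smooth near $\mathcal E\times[-\rho,\rho]$.

Let $(z_j,e_j)$, $j\le k=\lfloor A(t)\rfloor$, be the values of $p_0-p$ and of the noise at exploration times. These pairs are i.i.d. By the uniform strong law, the objective in (2), divided by $k$, converges almost surely and uniformly on $\mathcal E$ to

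$$\mathbb Ee_1^2+\mathbb E\big(F_\eta(z_1)-F_{\eta^*}(z_1)\big)^2.$$

Every limit point of $\hat\eta$ minimizes this expression, so $\varepsilon_t\to0$.

*Rate.* Assume the population is generic. The gradient $\psi=\nabla_\eta F_{\eta^*}$ has components $1$ and $-h_i^rh_i'$, for $1\le r\le d-1$. We claim that they are linearly independent.

In any relation among them, evaluation at $z=0$ removes the constant. Integration then gives $\sum_iQ_i(h_i)=0$, where each $Q_i(u)$ is divisible by $u^2$ and has degree at most $d$.

Every finite branch point of the algebraic function $Q_i(h_i)$ must be a critical value both of $g_i$ and of some other $g_j$, so there are none. Being integral over $\mathbb C[z]$, this function is a polynomial in $z$. It has degree at most $d/(d-1)<2$ and a double zero at the origin. Hence $Q_i=0$, which proves the claim and gives $\mathbb E\,\psi(z_1)\psi(z_1)^\top\succ0$.

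Relabel the estimates so that $\Delta=\hat\eta-\eta^*\to0$. Optimality in (2) yields

$$\sum_{j\le k}\big(F_{\hat\eta}(z_j)-F_{\eta^*}(z_j)\big)^2\le2\sum_{j\le k}e_j\big(F_{\hat\eta}(z_j)-F_{\eta^*}(z_j)\big).$$

The left side is eventually at least $ck\|\Delta\|^2$ for some $c>0$. Expand the right side to second order in $\Delta$. The law of the iterated logarithm bounds the linear term by $\|\Delta\|\,O(\sqrt{k\log\log k})$. The strong law bounds the quadratic term and the cubic remainder by $o(k)\|\Delta\|^2$. Thus $\|\Delta\|^2=O(\log\log k/k)$ almost surely.

*Regret.* Index the exploitation steps and their noises by $l$, and put $v_l=\bar p_l-p_{\rm des}$. Then $S(\bar p_l)-s_{\rm des}=-\mu_lv_l$ for a predictable $\mu_l\in[1/M,n/m]$. For large $l$, the quantity $\tilde v_l=(1-M\mu_l/l)v_l$ satisfies $|\tilde v_l|\le(1-1/l)|v_l|$. Since projection is nonexpansive,

$$l\,v_{l+1}^2\le(l-1)v_l^2-\tfrac12v_l^2+2M\tilde v_le_l+M^2e_l^2/l .$$

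Sum over the exploitation steps up to time $t$. The martingale strong law gives $\sum\tilde v_le_l=O(1)+o(\sum v_l^2)$. The ordinary strong law and summation by parts give $\sum e_l^2/l=O(\log t)$. Hence $\sum v_l^2=O(\log t)$ almost surely.

An exploitation step costs at most $nv_l^2/m^2$, and an exploration step costs at most $4n\rho^2/m^2$. Therefore $R_t=O(A(t)+\log t)$. ∎

## VII. Concluding Remarks

For polynomial costs, personal incentives and individual measurements are not needed to learn which centered types are present. Under Assumption 2, one aggregate curve on any short band determines them up to the merging of proportional agents, and they can be estimated while the aggregate is regulated with logarithmic regret. Reporting only totals therefore does not, by itself, keep these types private.

The estimation guarantees are asymptotic. We give no constants that are uniform over narrow bands or nearly proportional agents, and problem (2) is nonconvex. Finite-sample bounds and efficient recovery remain open.
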